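\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dvc}{d_{\mathrm{vc}}}
\newcommand{\MER}{\mathrm{MER}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vol}{\operatorname{vol}}

\title{Bayes Risk Bounds with Universal Constants\\ for Realizable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the zero-one Bayes risk of realizable binary models for a fixed input distribution and a fixed prior with a density. For models with $d_w$ parameters that satisfy a sensitivity condition, Nokleby and Beirami proved a lower bound of order $n^{-\dvc/d_w}$ with a model-dependent constant. We prove that every learner has risk at least $(0.392\,\bar r-o(1))/n$, where $\bar r$ is the average local rank of the model and equals $d_w$ for sensitive models. The bound needs neither finite VC dimension nor sensitivity. It assumes a weak form of differentiability, which holds for all Lipschitz models and for ReLU and sigmoid networks under every input distribution. For differentiable, sensitive VC classes, we identify the limit of $n$ times the optimal risk and show that a plug-in classifier has risk at most $(d_w/2+o(1))/n$. The constant $1/2$ is sharp. We also show that without some added regularity the exponent $\dvc/d_w$ cannot be improved.
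\end{abstract}

\section{Introduction}
In the worst case, the error of the best learner on noiseless data is of order $\dvc/n$. This says little about any given model, because the hard input distribution is constructed for the purpose and changes with $n$. Lower bounds that keep the distribution fixed as $n$ grows still construct it \citep{AL98,BHMvY21}. The average-case problem is to find the error when the model, the prior and the input distribution are all given.

Two lines of work address this problem. The first is information-theoretic. Haussler, Kearns and Schapire \citep{HKS94} compare the Bayes risk with the information gained per sample, and bound it above by $O(\dvc/n)$. Later work gives upper bounds for general losses \citep{XR22} and rate-distortion lower bounds \citep{HMKB21}. The closest result to ours is due to Nokleby and Beirami \citep{NB21}. For a realizable VC class that is $\mu$-sensitive to its parameters $W\in\R^{d_w}$, they show that for $n\ge\dvc$ every plug-in classifier has risk
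\begin{equation}\label{eq:NB}
E_n\ \ge\ \Big(\frac{\dvc}{en}\Big)^{\dvc/d_w}\frac{\mu}{2e}\,\exp(h(W)/d_w).
\end{equation}
This has order $1/n$ only if $\dvc=d_w$, which already fails for half-spaces. Even when $\dvc=d_w$, the factor $\mu$ can cancel the dependence on the dimension (Section~\ref{sec:intervals}).

The second line studies the shape of the set of parameters consistent with the data. Amari \citep{Amari93} used a scaling argument to show that the \emph{logarithmic} loss of a smooth, regular, noiseless classifier is asymptotic to $d_w/n$. Converting this to a zero-one lower bound by the inequalities of \citep{HKS94} loses a logarithm. For the zero-one loss there are annealed approximations \citep{AFS92} and results for half-spaces \citep{Long95,IA96}. The latter include the value $0.44\,d_w/n$, found by the replica method for large dimension and large $n/d_w$ \citep{OH91}; the underlying formula is proved in \citep{BKMMZ19}.

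In this paper we prove a zero-one lower bound of order $d_w/n$ whose constant is the same for every model, prior density and input distribution. For a model that meets the hypotheses of \eqref{eq:NB} and is differentiable in the weak sense of Definition~\ref{def:diff}, our results give
\begin{equation}\label{eq:headline}
0.392\,d_w\ \le\ \lim_{n\to\infty} n\,\MER_n\ \le\ \liminf_{n\to\infty} nE_n\ \le\ \limsup_{n\to\infty} nE_n\ \le\ 0.5\,d_w ,
\end{equation}
where $\MER_n$ is the least risk of any classifier. To our knowledge, neither constant was previously available for general models.

\subsection{Summary of Contributions}
In Section~\ref{sec:setup} we define differentiable models and their local rank $r(w)$. In Section~\ref{sec:local} we show that, at scale $1/n$, the samples cut the parameter space like a Poisson process of hyperplanes. In Section~\ref{sec:beta} we bound the risk of this limiting problem, using two sharp inequalities for log-concave distributions. Section~\ref{sec:main} contains the main lower bound, Theorem~\ref{thm:lower}. It also covers overparameterized models and models of infinite VC dimension. In Section~\ref{sec:upper} we prove that the bound is asymptotically exact for locally sensitive VC classes, and we complete \eqref{eq:headline}. In Section~\ref{sec:finite} we give a simpler bound of order $1/n$ for every $n$, and we show that a regularity hypothesis is necessary. Longer proofs are in the appendix.

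\section{Problem Formulation}\label{sec:setup}
\paragraph{Notation.}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\I[\cdot]$ is an indicator, and $h(\cdot)$ is differential entropy. For $p\in[0,1]$ we put $\varphi(p)=\min\{p,1-p\}$ and $h_2(p)=-p\log p-(1-p)\log(1-p)$. Our constant is
\[
c_0:=\Big(2\int_0^{1/2}\frac{h_2(p)}{p}\,dp\Big)^{-1}=\frac{1}{\pi^2/6+2\log 2-(\log 2)^2}=0.3920\ldots
\]

\subsection{Realizable Bayesian Learning}
Let $\cW\subset\R^{d_w}$ be open, let $\mathcal X\subset\R^m$ be Borel, and let $f:\mathcal X\times\cW\to\{0,1\}$ be Borel. We set $f(x,w)=0$ for $w\notin\cW$. Throughout, the prior $P_W$ has a Lebesgue density $q$ on $\cW$. The inputs $X,X_1,X_2,\dots$ are i.i.d.\ from an arbitrary $P_X$ and independent of $W$. Their labels are $Y=f(X,W)$ and $Y_i=f(X_i,W)$, and the training set is $Z^n=(X_i,Y_i)_{i\le n}$. The excess loss is the pseudometric
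\[
D(w,v):=\PP_X[f(X,w)\ne f(X,v)].
\]

\begin{definition}[Bayes risks]
The \emph{plug-in risk} $E_n$ is the infimum of $\E D(W,\widehat W)$ over randomized rules $Z^n\mapsto\widehat W\in\cW$. The \emph{minimum excess risk} is the least error probability of any predictor of $Y$ from $(X,Z^n)$:
\[
\MER_n:=\E\,\varphi\big(\PP[Y=1\mid X,Z^n]\big).
\]
\end{definition}

A \emph{replica} is a fresh draw $V$ from the posterior $P_{W|Z^n}$. Since $2p(1-p)\le2\varphi(p)$, we have, as in \citep{HKS94},
\begin{equation}\label{eq:gibbs}
\MER_n\le E_n\le\E D(W,V)\le2\,\MER_n .
\end{equation}

\subsection{Differentiable Models}
\begin{definition}[Differentiable model]\label{def:diff}
The model is \emph{differentiable} if, for each $u\in\R^{d_w}$, the ratio $D(W,W+\epsilon u)/\epsilon$ converges in probability to a finite random variable as $\epsilon\downarrow0$.
\end{definition}

The \emph{variation} of the model on a subset of a line is the supremum of $\sum_jD(w_j,w_{j+1})$ over finite sequences taken in order along that subset. The next lemma is a form of the existence of metric derivatives \citep{Ambrosio90,Kirchheim94}.

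\begin{lemma}\label{lem:bv}
A model with finite variation on every closed segment in $\cW$ is differentiable.
\end{lemma}

The lemma applies if $D$ is locally Lipschitz. It also applies, for \emph{every} $P_X$, if the number of label changes of $f(x,\cdot)$ along each segment is bounded in $x$. By uniform finiteness, this holds whenever $f$ is definable in an o-minimal structure \citep{vdD98}, such as the real field with exponentiation \citep{Wilkie96}. Polynomial thresholds, decision trees, and networks with threshold, ReLU, sigmoid or softmax units are all of this kind.

\begin{lemma}\label{lem:seminorm}
A differentiable model has a measurable family of seminorms $\|\cdot\|_w$ such that, for all $u,v\in\R^{d_w}$,
\[
nD(W+u/n,\,W+v/n)\to\|u-v\|_W\quad\text{in probability.}
\]
\end{lemma}

\begin{definition}[Local rank]
The \emph{local rank} is $r(w):=d_w-\dim\{u:\|u\|_w=0\}$.
\end{definition}

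\subsection{Sensitivity vs.\ Local Rank}
Following \citep{NB21}, a model is \emph{$\mu$-sensitive in expectation}, for $\mu>0$, if $\E D(W,V)\ge\mu\,\E\|W-V\|_\infty$ for every kernel $P_{V|W}$ with a density on $\cW$. We use a weaker condition, which allows discrete symmetries such as permutations of hidden units.

\begin{definition}[Local sensitivity]\label{def:sens}
The model is \emph{locally sensitive} if, for $P_W$-a.e.\ $w$, there is an integer $j\geq1$ such that $D(w,v)\ge|v-w|/j$ for Lebesgue-a.e.\ $v\in\cW$ with $|v-w|<1/j$.
\end{definition}

\begin{lemma}\label{lem:sens}
For a differentiable model, $\mu$-sensitivity in expectation implies local sensitivity, and local sensitivity implies $r(W)=d_w$ almost surely.
\end{lemma}

\section{Local Geometry of Realizable Models}\label{sec:local}
Each input $x$ splits the parameter space into two sets. Definition~\ref{def:diff} concerns only pairs of parameters, but it forces these sets to look locally like half-spaces, and it determines their distribution.

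We identify a pair $H=(\theta,t)\in S^{d_w-1}\times\R$ with the function $H(u)=\I[\langle\theta,u\rangle>t]$, and we call it a hyperplane. A \emph{pattern function} is a map $g:\{0,1\}^k\to[0,1]$ that vanishes on the two constant strings and is unchanged when all bits are flipped.

\begin{lemma}\label{lem:planes}
Let the model be differentiable. For $P_W$-a.e.\ $w$ there is a unique finite even measure $\nu_w$ on the sphere with $\|u\|_w=\int|\langle\theta,u\rangle|\,\nu_w(d\theta)$. Put $\Lambda_w(dH)=\nu_w(d\theta)\,dt$. For every pattern function $g$ and all $u_1,\dots,u_k$,
\[
n\,\E_X\,g\big((f(X,W+u_j/n))_{j\le k}\big)\ \to\ \int g\big((H(u_j))_{j\le k}\big)\,\Lambda_W(dH)\quad\text{in probability.}
\]
\end{lemma}

The idea is that a seminorm is additive along segments, so a limiting cut cannot change label twice on a segment. This monotonicity argument is due to Cheeger and Kleiner \citep{CK10}, who developed it for Lipschitz maps into $L^1$. The appendix proves the version needed here. Poisson limits are also familiar in estimation with discontinuous densities \citep{IH81,CH04}, and Poisson hyperplanes have been used to model one-bit compression \citep{BO19}.

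Let $\Pi$ be a Poisson process with intensity $\Lambda_w$. Its law is invariant under translations of $\R^{d_w}$. The \emph{cell} of $u$ is
\[
\mathcal C(u):=\{v:H(v)=H(u)\text{ for all }H\in\Pi\}.
\]
The span $L_w$ of the support of $\nu_w$ has dimension $r(w)$, and $\mathcal C(0)=C+L_w^\perp$ for a convex set $C\subset L_w$. We measure the volume of $C$ within $L_w$. It is positive and finite by Lemma~\ref{lem:cell} below.

\begin{definition}[Local risk]
Let $p_C(H)$ be the fraction of the volume of $C$ on which $H=1$. The \emph{local risk} at $w$ is
\[
\beta(w):=\E\int\varphi(p_C(H))\,\Lambda_w(dH),
\]
with $\beta(w)=0$ if $r(w)=0$.
\end{definition}

Thus $\beta(w)$ depends only on the seminorm $\|\cdot\|_w$.

\section{Bounding $\beta(w)$}\label{sec:beta}
The local risk can be computed exactly if $\varphi$ is replaced by $h_2$. Part (iii) of the next lemma is Amari's scaling identity \citep{Amari93}, written for the Poisson cell. Parts (i) and (ii) are standard stochastic geometry.

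\begin{lemma}\label{lem:cell}
Suppose $r=r(w)\ge1$.
\begin{enumerate}
\item[(i)] $\PP[\sup_{z\in C}\|z\|_w>R]\le(1+8r)^re^{-R/2}$ for $R>0$, and $\E|\log\vol C|<\infty$.
\item[(ii)] Let $U$ be uniform on $C$. If $A(C,z)\ge0$ is unchanged when $C$ and $z$ are translated together, then $\E A(C,0)=\E A(C,U)$.
\item[(iii)] $\E\int h_2(p_C(H))\,\Lambda_w(dH)=r$.
\end{enumerate}
\end{lemma}

The ratio $\varphi(p)/h_2(p)$ tends to zero with $p$, so (iii) gives no lower bound on $\beta$ by pointwise comparison. We instead fix the direction $\theta$ and integrate over the offset $t$. Because $C$ is convex, very unbalanced cuts then contribute only a bounded multiple of the zero-one risk.

\begin{lemma}\label{lem:logconcave}
If a real random variable $T$ has a log-concave density and distribution function $F$, then
\[
c_0\int h_2(F(t))\,dt\ \le\ \int\varphi(F(t))\,dt\ \le\ \E|T-\E T|\ \le\ \frac12\int h_2(F(t))\,dt .
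\]
The first inequality is an equality for the Laplace distribution. The other two are equalities for the uniform distribution.
\end{lemma}

\begin{corollary}\label{cor:beta}
Let $U$ be uniform on $C$ and let $\bar z$ be the centroid of $C$. Then
\[
c_0\,r(w)\ \le\ \beta(w)\ \le\ \E\|U-\bar z\|_w\ \le\ r(w)/2 .
\]
\end{corollary}
\begin{proof}
Given $C$ and a unit vector $\theta\in L_w$, the variable $\langle\theta,U\rangle$ has a log-concave density by the Brunn--Minkowski inequality. Its distribution function is $t\mapsto1-p_C(\theta,t)$. Apply Lemma~\ref{lem:logconcave}, integrate against $\nu_w$, take expectations, and use Lemma~\ref{lem:cell}(iii).
\end{proof}

\section{Bounding the Bayes Risk}\label{sec:main}
Without further assumptions the posterior need not concentrate near $W$. We therefore reveal $W$ to accuracy $R/n$. Let $B$ be the Euclidean ball of radius $R$ about $0$. Draw $U_1^n$ uniformly from $B$, independently of $W$ and the inputs, and put $S_n=W-U_1^n/n$. Given $(S_n,Z^n)$, draw $U_2^n,\dots,U_k^n$ independently from the conditional law of $U_1^n$.

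The limiting construction is as follows. Draw $S\sim P_W$, then a Poisson process with intensity $\Lambda_S$, and an independent uniform point $U_1\in B$. Given these, draw $U_2,\dots,U_k$ independently and uniformly from $\mathcal C(U_1)\cap B$.

\begin{lemma}\label{lem:replicas}
Let the model be differentiable and fix $k\ge2$.
\begin{enumerate}
\item[(i)] For fixed $R$, the law of $(S_n,U_1^n,\dots,U_k^n)$ converges in total variation to that of $(S,U_1,\dots,U_k)$.
\item[(ii)] Let $\mathsf P$ be the orthogonal projection onto $L_S$. As $R\to\infty$, the law of $(S,(\mathsf P(U_j-U_1))_{2\le j\le k})$ converges in total variation to that of $(S,\widetilde U_2,\dots,\widetilde U_k)$, where the $\widetilde U_j$ are i.i.d.\ uniform on $C$ given $(S,C)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
For every differentiable realizable model,
\[
\liminf_{n\to\infty}nE_n\ \ge\ \liminf_{n\to\infty}n\,\MER_n\ \ge\ \E\beta(W)\ \ge\ c_0\,\E r(W).
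\]
In particular, if the model is $\mu$-sensitive in expectation for some $\mu>0$, then every classifier has risk at least $(c_0d_w-o(1))/n$, whatever the values of $\mu$, $h(W)$ and $\dvc$.
\end{theorem}
\begin{proof}
Take the pattern function $g(\sigma)=\varphi(\frac1k\sum_j\sigma_j)$. For $u=(u_1,\dots,u_k)$ put
\[
G_n(s,u)=n\,\E_X\,g\big((f(X,s+u_j/n))_j\big),\qquad G(s,u)=\int g\big((H(u_j))_j\big)\,\Lambda_s(dH).
\]
Given $Z^n$, each point $S_n+U_j^n/n$ has the posterior law of $W$. Hence $\frac1k\sum_jf(X,S_n+U_j^n/n)$ has conditional mean $\PP[Y=1\mid X,Z^n]$ given $(X,Z^n)$. By concavity of $\varphi$,
\[
n\,\MER_n\ge\E\,G_n(S_n,U_1^n,\dots,U_k^n).
\]
By Lemma~\ref{lem:planes} and Fubini's theorem, $G_n\to G$ in measure under $P_W\otimes\mathrm{Unif}(B)^{\otimes k}$. The law of $(S,U_1,\dots,U_k)$ is absolutely continuous with respect to this measure. So Lemma~\ref{lem:replicas}(i) shows that $G_n(S_n,U_1^n,\dots,U_k^n)$ converges in distribution to $G(S,U_1,\dots,U_k)$. Fatou's lemma gives
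\[
\liminf_n n\,\MER_n\ge\E\,G(S,U_1,\dots,U_k).
\]
The function $G(s,\cdot)$ depends only on the projected differences $\mathsf P(u_j-u_1)$. Letting $R\to\infty$, Lemma~\ref{lem:replicas}(ii) and Fatou's lemma give the lower bound $\E\,G(S,0,\widetilde U_2,\dots,\widetilde U_k)$.

Now let $k\to\infty$. For each $H$, the average of $H(0),H(\widetilde U_2),\dots,H(\widetilde U_k)$ converges almost surely to $p_C(H)$. A last application of Fatou's lemma gives the lower bound $\E\beta(W)$. Corollary~\ref{cor:beta}, Lemma~\ref{lem:sens} and \eqref{eq:gibbs} give the remaining claims.
\end{proof}

\subsection{Example: Overparameterized Networks}
The rank can be bounded from the decision boundary. Suppose that near $(x_0,w)$ we have $f(x,v)=\I[\gamma(x,v)\ge0]$, where $\gamma$ is $C^1$, $\gamma(x_0,w)=0$ and $\nabla_x\gamma(x_0,w)\ne0$. Suppose also that $P_X$ dominates a positive multiple of Lebesgue measure near $x_0$. We then call $\nabla_w\gamma(x_0,w)$ a \emph{boundary gradient} at $w$.

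\begin{lemma}\label{lem:gradients}
In a differentiable model, for $P_W$-a.e.\ $w$, the rank $r(w)$ is at least the dimension of the span of the boundary gradients at $w$. If they span $\R^{d_w}$ for $P_W$-a.e.\ $w$, then the model is locally sensitive.
\end{lemma}

A ReLU network in its usual parameterization is not sensitive, because rescaling a hidden unit leaves the classifier unchanged. Thus \eqref{eq:NB} does not apply. Theorem~\ref{thm:lower} applies without reparameterization: each linearly independent boundary gradient contributes at least $c_0$ to $\beta(w)$.

\section{Tightness for Plug-in and Optimal Classifiers}\label{sec:upper}
When the hypotheses of \eqref{eq:NB} also hold, the constant $\E\beta(W)$ is exact.

\begin{theorem}\label{thm:upper}
Let a realizable model be differentiable and locally sensitive, with finite VC dimension. Then
\[
\lim_{n\to\infty}n\,\MER_n=\E\beta(W)\in[c_0d_w,\ d_w/2],\qquad\limsup_{n\to\infty}nE_n\le d_w/2 .
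\]
\end{theorem}

The proof uses two learners built from replicas. One takes their majority vote, and the other outputs the replica nearest to their mean. The VC dimension enters only through a tail bound, so it does not appear in the limit. The theorem completes \eqref{eq:headline}. It also gives $\limsup_nE_n/\MER_n\le1/(2c_0)<1.28$, which improves the factor $2$ in \eqref{eq:gibbs}.

\subsection{Example: Intervals}\label{sec:intervals}
Let $X=(i,t)$ be uniform on $\{1,\dots,d_w\}\times(0,1)$, and let $f(X,w)=\I[t\ge w_i]$ for $w\in(0,1)^{d_w}$. Then $D(w,v)=\|w-v\|_1/d_w$. The measure $\nu_w$ is supported on the coordinate directions, so $C$ is a box and the relevant marginals are uniform. Hence, for every prior density, both $n\,\MER_n$ and $nE_n$ converge to $d_w/2$. The constant $1/2$ is therefore sharp; compare the examples in \citep{HKS94}.

Here $\dvc=d_w$ and the best sensitivity constant is $\mu=1/d_w$. For the uniform prior, \eqref{eq:NB} gives only $E_n\ge1/(2e^2n)$ in every dimension.

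\subsection{Example: Half-spaces and Their Intersections}
Consider half-spaces through the origin of $\R^m$, $m\ge2$, with inputs uniform on the sphere. The excess loss is the angle between the normals divided by $\pi$. In stereographic coordinates it is locally bi-Lipschitz, with $d_w=m-1$. For every prior with a density on the sphere, $n\,\MER_n$ therefore converges to a number between $0.392(m-1)$ and $(m-1)/2$. The order $m/n$ agrees with \citep{Long95}, while \eqref{eq:NB} has order $n^{-m/(m-1)}$.

Next let $f(x,w)=\I[\langle w_i,x\rangle\le1\text{ for all }i\le k]$ with standard Gaussian inputs in $\R^m$. Let $\cW$ be the open set of parameters for which each hyperplane $\langle w_i,x\rangle=1$ contains a point that satisfies the other constraints strictly. Such points span $\R^m$, and each gives a boundary gradient in the $i$th block of coordinates. By Lemma~\ref{lem:gradients} and Theorem~\ref{thm:upper}, the limit of $n\,\MER_n$ lies between $0.392\,km$ and $km/2$. In contrast, $k$-fold intersections of half-spaces have VC dimension of order $km\log k$ for $m\ge4$ \citep{CMK19}.

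\section{Finite Samples and Irregular Models}\label{sec:finite}
Theorem~\ref{thm:lower} is asymptotic, and its $o(1)$ term depends on the model. If a model-dependent constant is acceptable, the exponent $1$ holds for all $n$. The proof is the rate-distortion argument of \citep{NB21}, with Sauer's lemma replaced by a count of label changes on a line.

\begin{proposition}\label{prop:finite}
Let the model be $\mu$-sensitive in expectation. Suppose that $h(W_i\mid W_{-i})$ is finite and that the variation on $\ell\cap\cW$ is at most $L$ for every line $\ell$ parallel to the $i$th axis. Then, for all $n$,
\[
E_n\ge\MER_n\ge\frac{\mu\,\exp(h(W_i\mid W_{-i}))}{4e\,(1+nL)} .
\]
\end{proposition}

For a product prior with finite coordinate entropies, some $i$ has $h(W_i\mid W_{-i})\ge h(W)/d_w$. For a definable model, $L$ is finite and can be chosen independently of $P_X$.

Theorem~\ref{thm:lower} and Proposition~\ref{prop:finite} both assume regularity that \eqref{eq:NB} does not. Some assumption of this kind is necessary.

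\begin{proposition}\label{prop:necessary}
For each integer $K\ge2$ there is a realizable model with $W$ uniform on $(0,1)$ and $\dvc=K$ that is $\mu$-sensitive in expectation for some $\mu>0$, and that has $E_n\le n^{-K+o(1)}$ along a sequence $n\to\infty$.
\end{proposition}
\begin{proof}
Deal the binary digits of $w$ cyclically into $K$ streams, and let $m_\ell=K^\ell+\ell$. The inputs are the triples $(i,\ell,s)$ with $1\le i\le K$, level $\ell\ge1$ and $s\in\{0,1\}^{m_\ell}$. Each has probability $\epsilon_\ell=2^{-\ell-m_\ell}/K$, and its label is $1$ exactly when stream $i$ begins with $s$.

Two inputs with the same $i$ are positive on nested or disjoint parameter sets, so they are not shattered. A set with one input for each $i$ is shattered. Hence $\dvc=K$.

If $\ell$ is the first level at which $w$ and $v$ give different labels, then $D(w,v)\ge\epsilon_\ell$. For $\ell\ge2$ we also have $|w-v|\le2^{-Km_{\ell-1}}\le K2^K\epsilon_\ell$. So the model is sensitive with $\mu=\min\{\epsilon_1,2^{-K}/K\}$.

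Take $n=\lceil Km_\ell/\epsilon_\ell\rceil$. Except with probability at most $Ke^{-Km_\ell}$, the training set contains all $K$ positive inputs of level $\ell$. A consistent parameter is then correct on levels up to $\ell$, and it errs on at most $2K$ inputs of each later level. Thus $E_n\le Ke^{-Km_\ell}+2^{-m_{\ell+1}}$. Since $\log_2n=(1+o(1))K^\ell$, the claim follows.
\end{proof}

\section{Conclusion}
For differentiable realizable models, each locally identifiable parameter asymptotically costs at least $0.392/n$ in zero-one Bayes risk. For locally sensitive VC classes it costs at most $0.5/n$, even for plug-in classifiers. We have not determined the best universal lower constant. The value $c_0$ is optimal in Lemma~\ref{lem:logconcave}, but we do not know whether the marginals of Poisson cells can approach the Laplace shape.

\appendix
\section{Deferred Proofs}
We write $d=d_w$. We often use continuity of translation in $L^1$: the law of $W+a$ tends to that of $W$ in total variation as $a\to0$. Together with Lusin's theorem, this shows that $\psi(W+a)\to\psi(W)$ in probability for every real Borel function $\psi$.

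\subsection{Proofs for Section~\ref{sec:setup}}
\begin{proof}[Proof of Lemma~\ref{lem:bv}]
Fix $u\ne0$ and a segment $\{w+tu:a\le t\le b\}\subset\cW$. Let $L(t)$ be the variation on the part indexed by $[a,t]$. For $s\le t$ put
\[
\delta(s,t)=L(t)-L(s)-D(w+su,w+tu).
\]
This defect is nonnegative. By the triangle inequality, subdividing an interval cannot increase the total defect.

Given $\eta>0$, choose a finite partition of $[a,b]$ with total defect at most $\eta$. Let $T_\epsilon$ be the set of $t\in[a,b-\epsilon]$ such that $(t,t+\epsilon)$ contains no partition point. For each $t_0$, the sum of $\delta(t,t+\epsilon)$ over $t\in T_\epsilon\cap(t_0+\epsilon\mathbb Z)$ is at most $\eta$. Integrating over $t_0\in[0,\epsilon)$ gives
\[
\int_{T_\epsilon}\frac{\delta(t,t+\epsilon)}{\epsilon}\,dt\le\eta .
\]
The measure of $[a,b]\setminus T_\epsilon$ tends to zero and $\eta$ is arbitrary, so $\delta(t,t+\epsilon)/\epsilon\to0$ in measure. The monotone function $L$ has a finite derivative almost everywhere. Hence $D(w+tu,w+(t+\epsilon)u)/\epsilon\to L'(t)$ in measure on $[a,b]$.

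This holds on every segment of $\cW$ parallel to $u$. By Fubini's theorem and bounded convergence, $D(W,W+\epsilon u)/\epsilon$ is Cauchy in probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seminorm}]
Let $N(W,u)$ be the limit in Definition~\ref{def:diff}, with $N(\cdot,u)$ Borel on $\R^d$. By continuity of translation,
\[
\epsilon^{-1}D(W+\epsilon u,W+\epsilon v)-N(W+\epsilon u,v-u)\to0,\qquad N(W+\epsilon u,v-u)\to N(W,v-u)
\]
in probability. Since $D$ is a pseudometric, it follows that for each $u,v$ and real $t$, almost surely,
\[
N(W,u+v)\le N(W,u)+N(W,v),\qquad N(W,tu)=|t|N(W,u).
\]
So the restriction of $N(W,\cdot)$ to $\mathbb Q^d$ almost surely extends to a seminorm $\|\cdot\|_W$. For fixed $u\in\R^d$, almost surely $|N(W,u)-N(W,v)|\le\sum_i|u_i-v_i|N(W,e_i)$ for all $v\in\mathbb Q^d$. Hence $N(W,u)=\|u\|_W$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
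Assume $\mu$-sensitivity in expectation. Suppose that for some $\eta>0$ the set
\[
A_w=\{v\in\cW:D(w,v)\le\mu\|w-v\|_\infty-\eta\}
\]
has positive volume for a set of $w$ of probability $p>0$. For these $w$, draw $V$ from a standard Gaussian conditioned on $A_w$. For the other $w$, draw $V$ uniformly from the points of $\cW$ within $\epsilon$ of $w$. Then $\E[D(W,V)-\mu\|W-V\|_\infty]\le-\eta p+o(1)$ as $\epsilon\to0$, a contradiction. Thus $D(w,v)\ge\mu\|w-v\|_\infty$ for almost every pair, which gives local sensitivity.

Next, by Lemma~\ref{lem:seminorm} and Fubini's theorem, there is a subsequence along which $nD(w,w+u/n)\to\|u\|_w$ for almost every $(w,u)$. Under local sensitivity this gives $\|u\|_w\ge|u|/j$ for almost every $u$, and hence for all $u$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:local}}
We use the injectivity of the cosine transform \citep[Section 3.5]{Schneider14}: a finite even measure $\nu$ on the sphere is determined by the function $u\mapsto\int|\langle\theta,u\rangle|\,\nu(d\theta)$. By weak compactness, $\nu$ also depends continuously on this function. This gives the uniqueness and measurability of $\nu_w$.

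\begin{proof}[Proof of Lemma~\ref{lem:planes}]
Let $\mathbb F\subset\R$ be a countable field containing the coordinates of $u_1,\dots,u_k$. Every subsequence of sample sizes has a further subsequence along which, for $P_W$-a.e.\ $w$,
\[
nD(w+u/n,w+v/n)\to\|u-v\|_w\quad\text{for all }u,v\in\mathbb F^d .
\]
It suffices to prove the claimed convergence along this subsequence for each such $w$. We drop $w$ from the notation for the seminorm.

\emph{Step 1: a limiting measure on cuts.}
Put $\sigma(u)=f(X,w+u/n)\oplus f(X,w)$ for $u\in\mathbb F^d$. Let $\Omega$ be the set of nonzero $\sigma\in\{0,1\}^{\mathbb F^d}$ with $\sigma(0)=0$, in the product topology. Let $M_n$ be $n$ times the law of $\sigma$, restricted to $\Omega$. The space $\Omega$ is the countable union of the compact open sets $\{\sigma(u)=1\}$, and on each of them the mass of $M_n$ is bounded. So $(M_n)$ is vaguely relatively compact.

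Pattern functions of finitely many coordinates are continuous and compactly supported on $\Omega$. It therefore suffices to evaluate their integrals under an arbitrary limit point $M$. In particular, we know that
\begin{equation}\label{eq:cut}
M[\sigma(u)\ne\sigma(v)]=\|u-v\|,\qquad u,v\in\mathbb F^d .
\end{equation}

\emph{Step 2: the cuts are half-spaces.}
If $u,v,u'\in\mathbb F^d$ and $v$ lies on the segment $[u,u']$, then
\[
2M[\sigma(u)=\sigma(u')\ne\sigma(v)]=\|u-v\|+\|v-u'\|-\|u-u'\|=0 .
\]
Hence, for $M$-a.e.\ $\sigma$, both level sets of $\sigma$ are closed under convex combinations with coefficients in $\mathbb F$. Their real convex hulls are disjoint. Indeed, a common point would solve a finite system of linear equations and inequalities over $\mathbb F$, and such a system also has a solution in $\mathbb F$.

Both level sets are nonempty, so some hyperplane weakly separates them. It is unique because $\mathbb F^d$ is dense, and $\sigma$ takes different constant values on its two open sides. Let $M'$ be the image of $M$ on these hyperplanes, with the mass divided equally between $(\theta,t)$ and $(-\theta,-t)$.

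A hyperplane that meets the interior of a cube with vertices in $\mathbb F^d$ strictly separates two of the vertices. By \eqref{eq:cut}, the hyperplanes meeting a set of diameter at most $\delta$ therefore have $M'$-mass $O(\delta)$. In particular, those through a given point have mass zero. Thus $\sigma$ equals $H$ or $1-H$ on all of $\mathbb F^d$ for almost every $\sigma$, and pattern functions have the same integrals under $M$ and $M'$. By approximation,
\begin{equation}\label{eq:crofton}
M'[H(u)\ne H(v)]=\|u-v\|\quad\text{for all }u,v\in\R^d .
\end{equation}

\emph{Step 3: identifying $M'$.}
Define a measure $N$ on $\R^d\times S^{d-1}$ by
\[
\int\Psi\,dN=\int\Big(\int_{\{\langle\theta,u\rangle=t\}}\Psi(u,\theta)\,du\Big)M'(d\theta,dt),
\]
where the inner integral uses $(d-1)$-dimensional Lebesgue measure. Let $\chi\ge0$ be continuous with compact support in $\R^d$, and let $a\in\R^d$. By \eqref{eq:crofton}, as $\epsilon\downarrow0$,
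\[
\|a\|\int\chi=\frac1\epsilon\iint\chi(u)\,\I[H(u)\ne H(u+\epsilon a)]\,du\,M'(dH)\ \longrightarrow\ \int\chi(u)\,|\langle\theta,a\rangle|\,N(du,d\theta).
\]
Dominated convergence applies because the normalized inner integral is bounded and vanishes unless $H$ meets a fixed bounded set.

The measure $\int\chi(u)\,N(du,\cdot)$ is finite and even. By injectivity of the cosine transform it equals $(\int\chi)\,\nu$ for a single measure $\nu$, and $\nu$ represents $\|\cdot\|$. Hence $N=\mathrm{Leb}\otimes\nu$. For a Borel function $\psi\ge0$, take
\[
\Psi(u,\theta)=\psi(\theta,\langle\theta,u\rangle)\,(2\pi)^{-(d-1)/2}\exp\big(-|u-\langle\theta,u\rangle\theta|^2/2\big).
\]
The two expressions for $\int\Psi\,dN$ give $\int\psi\,dM'=\iint\psi(\theta,t)\,dt\,\nu(d\theta)$. Thus $M'=\Lambda_w$ for every limit point $M$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:beta}}
\begin{proof}[Proof of Lemma~\ref{lem:cell}]
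We work in $L_w$, where $\|\cdot\|=\|\cdot\|_w$ is a norm, and write $\Lambda=\Lambda_w$.

(i) Choose vectors $b_1,\dots,b_r$ of norm one that maximize the absolute determinant. By Cramer's rule, the unit ball lies in $\{\sum_it_ib_i:|t_i|\le1\}$. So the hyperplanes meeting a ball of radius $\delta$ have mass at most $2\delta\sum_i\|b_i\|=2r\delta$.

Take $\delta=1/(4r)$ and a $\delta$-net $\{a_j\}$ of the unit sphere with at most $(1+8r)^r$ points. The hyperplanes that separate $0$ from $Ra_j$ and miss the ball of radius $R\delta$ about $Ra_j$ have mass at least $R/2$. If $\Pi$ contains one of these for every $j$, then the convex set $C$ misses the sphere of radius $R$. A union bound gives the tail estimate.

The Euclidean distance from $0$ to the nearest hyperplane of $\Pi$ is exponentially distributed. These outer and inner bounds on $C$ give $\E|\log\vol C|<\infty$.

(ii) Write $C^z$ for the cell of $z$ within $L_w$. Translating the process by $-z$ gives
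\[
\E A(C,U)=\int\E\Big[\frac{\I[0\in C^z]\,A(C^z,z)}{\vol C^z}\Big]dz=\int\E\Big[\frac{\I[-z\in C]\,A(C,0)}{\vol C}\Big]dz=\E A(C,0).
\]

(iii) Let hyperplanes arrive in time $s\geq0$ as a Poisson process with intensity $\Lambda(dH)\,ds$. The cell $C_s$ of the origin at time $s$ has the law of $C/s$. By (i),
\[
\E[\log\vol C_1-\log\vol C_2]=r\log2 .
\]
Let $p_C(H,z)$ be the fraction of $C$ on the same side of $H$ as $z$, and put $A(C,z)=-\int\log p_C(H,z)\,\Lambda(dH)$. During $[1,2]$, only finitely many arrivals meet $C_1$. An arrival $H$ at time $s$ lowers the log-volume by $-\log p_{C_{s-}}(H,0)$. The compensation formula for Poisson processes therefore gives
\[
r\log2=\int_1^2\E A(C_s,0)\,ds .
\]
By (ii) and scaling,
\[
\E A(C_s,0)=\E\int h_2(p_{C_s}(H))\,\Lambda(dH)=\frac1s\,\E\int h_2(p_C(H))\,\Lambda(dH).
\]
Integrating over $s\in[1,2]$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
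Put $\rho(p)=F'(F^{-1}(p))$ for $0<p<1$. This function is positive and concave, since its derivative is $(\log F')'\circ F^{-1}$ almost everywhere; see \citep{Bobkov96}. For $\psi\ge0$ vanishing at $0$ and $1$, a change of variables gives $\int\psi(F(t))\,dt=\int_0^1\psi/\rho$.

\emph{First inequality.}
By concavity, $\omega(p)=p/\rho(p)+p/\rho(1-p)$ is nondecreasing on $(0,1/2]$, while $h_2(p)/p$ is decreasing. Chebyshev's integral inequality gives
\[
\int h_2(F)=\int_0^{1/2}\frac{h_2(p)}p\,\omega(p)\,dp\le2\int_0^{1/2}\frac{h_2(p)}p\,dp\int_0^{1/2}\omega(p)\,dp=\frac1{c_0}\int\varphi(F).
\]
For the Laplace distribution, $\omega$ is constant and equality holds.

\emph{Second inequality.}
The integral $\int\varphi(F)$ is the mean absolute deviation about the median, which is $\min_a\E|T-a|$.

\emph{Third inequality.}
Let $p_0=F(\E T)$. Both $\int_{-\infty}^{\E T}F$ and $\int_{\E T}^\infty(1-F)$ equal $\frac12\E|T-\E T|$. Weighting them by $4(1-p_0)$ and $4p_0$ gives
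\[
2\,\E|T-\E T|=\int_0^1\frac\tau\rho,\qquad\tau(p):=4\min\{p(1-p_0),\,p_0(1-p)\}.
\]
We must show that $\int_0^1(h_2-\tau)/\rho\ge0$.

The function $h_2(p)/p$ decreases from $\infty$, and $h_2(p)/(1-p)$ increases to $\infty$. So the set $\{h_2<\tau\}$ is either empty, in which case we are done, or an interval $(p_1,p_2)$ with $0<p_1<p_2<1$. Let $\ell$ be the affine function that agrees with $\rho$ at $p_1$ and $p_2$. Then $\rho\ge\ell>0$ inside the interval and $0<\rho\le\ell$ outside it. Hence
\[
\int_0^1\frac{h_2-\tau}{\rho}\ge\int_0^1\frac{h_2-\tau}{\ell}.
\]
Put $x=2p-1$ and $y=2p_0-1$. After reflecting $T$ if necessary, $\ell$ is a positive multiple of $1-\epsilon x$ with $0\le\epsilon\le1$. As functions of $x$, we have $h_2''=-1/(1-x^2)$ and $\tau''=-2\delta_y$. Integrating by parts twice gives
\[
(k+1)(k+2)\int_0^1x^k(h_2-\tau)\,dp=
\begin{cases}
y^{k+2}+\sum_{j=1}^{k/2}\frac1{2j+1},&k\text{ even},\\[3pt]
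y^{k+2}-y,&k\text{ odd}.
\end{cases}
\]
Expand $1/(1-\epsilon x)$ as a geometric series. Termwise integration is valid because $|h_2-\tau|/(1-|x|)$ is integrable. We obtain
\[
\int_0^1\frac{h_2-\tau}{1-\epsilon x}\,dp\ \ge\ \frac{y^2}2-|y|\,b+\sum_{k=2,4,\dots}\frac{\epsilon^k}{3(k+1)(k+2)},\qquad b:=\sum_{k=1,3,\dots}\frac{\epsilon^k}{(k+1)(k+2)} .
\]
Since $b\le(1-\log2)\epsilon\le\epsilon/3$,
\[
\frac{y^2}2-|y|\,b\ \ge\ -\frac{b^2}2\ \ge\ -\frac{\epsilon b}6=-\sum_{k=2,4,\dots}\frac{\epsilon^k}{6k(k+1)} .
\]
The total is nonnegative because $6k\ge3(k+2)$ for $k\ge2$.

For the uniform distribution on $[0,1]$, the last three expressions in the lemma all equal $1/4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
\begin{proof}[Proof of Lemma~\ref{lem:replicas}]
(i) The pair $(S_n,U_1^n)$ has density $q(s+u/n)/\vol B$ on $\R^d\times B$, which converges in $L^1$ to $q(s)/\vol B$. Replace the first density by the second, and continue to generate labels from $S_n+U_1^n/n$. This changes the law of $(S_n,U_1^n,Z^n)$ by $o(1)$ in total variation. It therefore changes the conditional law of $U_1^n$ given $(S_n,Z^n)$ by $o(1)$ on average, and the law of the whole tuple by $o(1)$. So we may work with the modified law.

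For fixed $s$ and $u_1$, let $K_n$ be the set of $u\in B$ for which $s+u/n$ and $s+u_1/n$ give the same labels to $X_1,\dots,X_n$. Put $\xi_n=\vol K_n/\vol B$. For almost every $(s,u_1)$ we have $\xi_n>0$ almost surely, because there are finitely many labelings. The modified posterior is uniform on $K_n$. With respect to $\lambda=P_W\otimes\mathrm{Unif}(B)^{\otimes k}$, the tuple thus has density
\[
a_n(s,u_1,\dots,u_k)=\E\big[\I[u_2,\dots,u_k\in K_n]\,\xi_n^{-(k-1)}\big].
\]
The limiting tuple has a density $a$ given by the same formula, with $K=\mathcal C(u_1)\cap B$ and $\xi=\vol K/\vol B$.

Apply Lemma~\ref{lem:planes} to the indicator of a nonconstant string. Since the inputs are independent, for any $v_1,\dots,v_l\in B$,
\[
\PP[v_1,\dots,v_l\in K_n]\to\exp\big(-\Lambda_s[H\text{ is not constant on }u_1,v_1,\dots,v_l]\big)=\PP[v_1,\dots,v_l\in K]
\]
in $P_W$-probability. Integrating over $j$ additional uniform points of $B$ shows that
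\[
\E\big[\I[u_2,\dots,u_k\in K_n]\,\xi_n^j\big]\to\E\big[\I[u_2,\dots,u_k\in K]\,\xi^j\big]\quad\text{in }L^1(\lambda)
\]
for every $j\ge0$. By the Weierstrass theorem, the same holds with $\xi^j$ replaced by $(\xi+\eta)^{-(k-1)}$, for any $\eta>0$. Call the resulting functions $a_n^\eta$ and $a^\eta$. Since $a_n\ge a_n^\eta$,
\[
\limsup_n\int(a-a_n)_+\,d\lambda\le\int(a-a^\eta)\,d\lambda .
\]
The right side tends to zero as $\eta\downarrow0$, by monotone convergence. This proves (i).

(ii) By stationarity we may write $\mathcal C(U_1)-U_1=C+L_S^\perp$, with $C$ independent of $U_1$ given $S$. Write $U_1=RA$, where $A$ is uniform on the unit ball. Given $(S,C,A)$, the points $\mathsf P(U_j-U_1)$ are i.i.d. Their density at $z\in C$ is proportional to
\[
\I\big[|\mathsf PA+z/R|<1\big]\,\big(1-|\mathsf PA+z/R|^2\big)^{(d-r(S))/2}.
\]
Almost surely $C$ is bounded and $|\mathsf PA|<1$, so this converges uniformly on $C$ to a positive constant. The conditional laws therefore converge in total variation, and bounded convergence gives (ii). The case $r(S)=0$ is trivial.
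\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradients}]
Let $a$ be a boundary gradient at $w$, coming from $x_0$. By the implicit function theorem, the decision boundary near $x_0$ is a graph whose height is $C^1$ jointly in the base point and the parameter. At $(x_0,w)$, the parameter gradient of the height is a nonzero multiple of $a$. Integrate the change in height over a small neighborhood. This shows that for each $\eta>0$ there is $c>0$ with
\[
D(w,w+u)\ge c\,(|\langle a,u\rangle|-\eta|u|)\quad\text{for all small }u .
\]
Choose finitely many boundary gradients $a_i$ that form a basis of the span $L'$ of all of them. Choose $\eta$ so that $\max_i|\langle a_i,u\rangle|\ge3\eta|u|$ on $L'$. Then, for some $c'>0$, we have $D(w,w+u)\ge c'|u|$ for small $u$ in an open cone containing $L'\setminus\{0\}$. If $L'=\R^d$, this is local sensitivity at $w$.

In general, along a fixed subsequence, $nD(w,w+u/n)\to\|u\|_w$ for all rational $u$ and $P_W$-a.e.\ $w$. By continuity of the seminorm, $\|u\|_w\ge c'|u|$ on $L'$. Hence $r(w)\ge\dim L'$.
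\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}
We use Hanneke's theorem \citep{Hanneke16}. It gives a universal constant $c$ and, for each class of VC dimension $\dvc\geq1$, a learner with the following guarantee. For every target in the class, every $P_X$, every $n\ge1$ and every $\delta\in(0,1)$, its error exceeds $c(\dvc+\log(1/\delta))/n$ with probability at most $\delta$.

If $V$ is a replica, then $(V,Z^n)$ and $(W,Z^n)$ have the same law. So both $f(\cdot,V)$ and $f(\cdot,W)$ are close to the output of this learner. By the triangle inequality, for every prior,
\begin{equation}\label{eq:tail}
\PP\big[nD(W,V)>2c(\dvc+\log(1/\delta))\big]\le2\delta .
\end{equation}
Thus the variables $nD(W,V)$ are uniformly integrable, and $nE_n\le c'\dvc$ for a universal constant $c'$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:sens}, $r(W)=d$. In view of Theorem~\ref{thm:lower} and Corollary~\ref{cor:beta}, it remains to show
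\begin{equation}\label{eq:goal}
\limsup_n n\,\MER_n\le\E\beta(W),\qquad\limsup_n nE_n\le d/2 .
\end{equation}
In Steps 1--3 we assume in addition that, for some $\mu>0$,
\begin{equation}\label{eq:global}
D(w,v)\ge\mu|w-v|\quad\text{for }P_W\otimes P_W\text{-a.e. }(w,v).
\end{equation}

\emph{Step 1: convergence of replicas.}
Let $V_1=W$, and let $V_2,\dots,V_k$ be conditionally independent replicas. The posterior is the prior restricted to the parameters consistent with $Z^n$. So the law of $(W,V_2)$ is absolutely continuous with respect to $P_W\otimes P_W$. By \eqref{eq:tail} and \eqref{eq:global}, the sequence $n(V_2-W)$ is tight.

The law of $W$ given $(S_n,Z^n)$ is the posterior restricted to $S_n+B/n$. The expected posterior mass outside this ball is $\PP[U_1^n+n(V_2-W)\notin B]$, where $U_1^n$ is independent of $(W,V_2)$. By tightness, this tends to zero as $R\to\infty$, uniformly in $n$. Hence we can couple the two constructions so that $V_j=S_n+U_j^n/n$ for all $j\le k$, with probability tending to one as $R\to\infty$, uniformly in $n$.

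Apply Lemma~\ref{lem:replicas}(i) and then (ii), in which $\mathsf P$ is now the identity. Replacing $S_n$ by $W=S_n+U_1^n/n$ does not affect the limit, by continuity of translation for the limiting density. We obtain
\begin{equation}\label{eq:tv}
\big(W,\,n(V_2-W),\dots,n(V_k-W)\big)\to\big(W,\widetilde U_2,\dots,\widetilde U_k\big)\quad\text{in total variation,}
\end{equation}
where the $\widetilde U_j$ are uniform on the cell $C$ of a process with intensity $\Lambda_W$.

\emph{Step 2: majority vote.}
Let $k$ be even, and predict the majority of $f(X,V_2),\dots,f(X,V_k)$. The error is described by the pattern function $g(\sigma)=\I[\sigma_1\ne\mathrm{maj}(\sigma_2,\dots,\sigma_k)]$. We have
\[
n\,\E_X\,g\big((f(X,V_j))_j\big)\le\sum_{j\ge2}nD(W,V_j),
\]
so the left side is uniformly integrable. By \eqref{eq:tv} and Lemma~\ref{lem:planes}, $n$ times the risk of this learner converges to
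\[
\E\int g\big(H(0),H(\widetilde U_2),\dots,H(\widetilde U_k)\big)\,\Lambda_W(dH)=\E\int\psi_k(p_C(H))\,\Lambda_W(dH).
\]
Here $\psi_k(p)$ is the mean of $g$ on i.i.d.\ Bernoulli$(p)$ bits, and the equality is Lemma~\ref{lem:cell}(ii). As $k\to\infty$ we have $\psi_k\to\varphi$ pointwise, and $\psi_k\le3\varphi$ by Markov's inequality. Dominated convergence gives the first part of \eqref{eq:goal}.

\emph{Step 3: a plug-in rule.}
Output the replica $V_{j^*}$, $2\le j^*\le k$, that is nearest to the mean of $V_2,\dots,V_k$, breaking ties by index. The index $j^*$ is a fixed function of the rescaled differences in \eqref{eq:tv}. As in Step 2,
\[
n\,\E D(W,V_{j^*})\to\E\|\widetilde U_{j^*}\|_W .
\]
As $k\to\infty$, the mean of the $\widetilde U_j$ tends to the centroid $\bar z$ and the points become dense in $C$. So $\widetilde U_{j^*}\to\bar z$ almost surely. Lemma~\ref{lem:cell}(i) provides an integrable bound. Hence
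\[
\limsup_n nE_n\le\E\|\bar z\|_W=\E\|U-\bar z\|_W\le d/2,
\]
by Lemma~\ref{lem:cell}(ii) and Corollary~\ref{cor:beta}.

\emph{Step 4: removing \eqref{eq:global}.}
Divide $\cW$ according to the least $j$ in Definition~\ref{def:sens}, and cut the $j$th part into pieces of diameter less than $1/j$. Up to a null set, this gives a countable Borel partition $A_1,A_2,\dots$. Conditioned on a piece of positive probability, the prior satisfies \eqref{eq:global}, and the model is differentiable with the same seminorms.

Fix $N$. Put $J=i$ if $W\in A_i$ with $i\le N$, and $J=N+1$ otherwise. Write $\mathcal R_n$ for either $\MER_n$ or $E_n$, and $b$ for the corresponding right side of \eqref{eq:goal}. Write $\mathcal R_n^J$ for the same risk when the learner is also told $J$. Steps 1--3 and \eqref{eq:tail} give
\begin{equation}\label{eq:informed}
\limsup_n n\mathcal R_n^J\le b+c'\dvc\,\PP[J=N+1].
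\end{equation}

We now show that knowing $J$ does not help asymptotically. Take a rule that uses $(J,Z^l)$ and outputs a classifier $a^J$. A learner who does not know $J$ can draw $J'$ from $P_{J|Z^l}$ and output $a^{J'}$. This is a plug-in rule if the original one is. Put $p=\PP[Y=1\mid X,Z^l]$ and $p^J=\PP[Y=1\mid X,Z^l,J]$. The original rule has risk $\E|a^J(X)-p^J|$, and the new rule has risk $\E|a^J(X)-p|$.

Let $\Delta^2=(\sqrt p-\sqrt{p^J})^2+(\sqrt{1-p}-\sqrt{1-p^J})^2$. For $a\in\{0,1\}$ we have $\sqrt{|a-p|}\le\sqrt{|a-p^J|}+\Delta$. The squared Hellinger distance $\Delta^2$ is at most the relative entropy, so $\E\Delta^2\le\iota_l:=I(J;Y\mid X,Z^l)$. Thus, for $\eta\in(0,1)$ and $l\le n$,
\[
\mathcal R_n\le\mathcal R_l\le(1+\eta)\mathcal R_l^J+(1+1/\eta)\,\iota_l .
\]
By the chain rule, $\sum_l\iota_l\le\log(N+1)$. So we can choose $l\in[(1-\eta)n,n]$ with $\iota_l=o(1/n)$. It follows that
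\[
\limsup_n n\mathcal R_n\le\frac{1+\eta}{1-\eta}\,\limsup_n n\mathcal R_n^J .
\]
Combine this with \eqref{eq:informed}, and let $\eta\to0$ and $N\to\infty$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:finite}}
\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Condition on $W_{-i}$. Draw $N$ independent points from the conditional prior, independently of the inputs, and order them along their line. The number of labelings of $X_1,\dots,X_n$ that they produce is at most one plus the number of label changes between consecutive points. Its expectation is therefore at most $1+nL$. As $N\to\infty$, every labeling of positive conditional probability appears. By monotone convergence and Jensen's inequality,
\[
I(W_i;Z^n\mid W_{-i})\le\log(1+nL).
\]
Let $V$ be a replica. Data processing and the maximum-entropy property of the Laplace distribution give
\[
h(W_i\mid W_{-i})-\log(1+nL)\le h(W_i\mid W_{-i},V)\le\log\big(2e\,\E|W_i-V_i|\big).
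\]
The kernel from $W$ to $V$ has a density. By sensitivity and \eqref{eq:gibbs},
\[
2\,\MER_n\ge\E D(W,V)\ge\mu\,\E|W_i-V_i| .
\]
The last two displays prove the claim.
\end{proof}

\end{document}
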